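# A Short Proof of Antipin's Convergence Theorem for Variational Inequalities with Coupling Constraints

Claude

*Autonomous unpublished manuscript*

## 1. STATEMENT OF THE PROBLEM

Let $\Omega_0\subseteq R^n$ be a closed convex set, let $F:R^n\to R^n$, and let $g:R^n\times R^n\to R^m$ be differentiable. The problem is to find a point $v^*\in\Omega_0$ such that $g(v^*,v^*)\le0$ and

$$\langle F(v^*),w-v^*\rangle\ge0\qquad\text{for all } w\in\Omega_0\text{ with } g(v^*,w)\le0. \tag{1.1}$$

For vector functions, inequalities and convexity are understood componentwise. We write

$$G(v)=g(v,v),\qquad J(v)=\nabla_wg(v,w)|_{w=v},$$

so that $J(v)$ is an $m\times n$ matrix.

Feasible sets that depend on the solution occur, for example, in games with shared constraints [1]. Antipin [2] proposed a feedback-controlled differential system for (1.1) and treated iterative methods in [3]. His main theorem [2, Theorem 1] concerns a monotone $F$ and a symmetric $g$ that is convex in $w$ and on the diagonal. It states that trajectories converge monotonically to a solution, provided that a Lagrange multiplier exists, the data satisfy Lipschitz conditions, the dual variables are bounded, and the step parameter is small. The proof in [2] is the only one known to us. It estimates the primal and dual variables separately, using four projection inequalities, two nonexpansiveness estimates, complementary slackness, two polarization identities, and four improper integrals.

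The system is related to Korpelevich's extragradient method [4], but it predicts the dual variable first and uses the result to predict the primal one. The analyses of extragradient iterations in [4–7] compare squared distances before and after a step, and those in [5, 7] allow general prediction directions. Other continuous versions, with different right-hand sides, are studied in [8, 9].

Here we prove Antipin's theorem by adding three inequalities and applying the Cauchy–Schwarz inequality once. The simplification has two sources. First, with a suitable inner product, all four relations of the system are expressed through one monotone operator. The sequential prediction only changes the point at which this operator is evaluated. Second, the sum of the three inequalities already bounds the derivative of the squared distance to a solution, so no estimate for a discrete step is needed. The argument also widens the range of the step parameter by a factor of $\sqrt2$.

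The three inequalities themselves are those of the classical extragradient argument [4–7]. The differentiation rule in Section 2 and the weight $1/2$ on the dual variable come from [2]. The monotonicity of primal–dual operators goes back to Rockafellar [10], and the final passage to the limit is the usual Fejér argument, also used in [2]. Apart from elementary facts about convex functions and projections, everything needed is proved below.

## 2. SYMMETRIC CONSTRAINTS

**Definition 1** ([2]). *The function $g$ is symmetric if $g(v,w)=g(w,v)$ for all $v,w\in\Omega_0$.*

Let $g$ be symmetric, let $v,w\in\Omega_0$, and put $h=w-v$. We have $g(v+sh,v)=g(v,v+sh)$ for $0\le s\le1$, so both partial derivatives of $g$ at $(v,v)$ in the direction $h$ equal $J(v)h$. By the chain rule, $G'(v)h=2J(v)h$. Since a convex function lies above its tangents, we obtain the following.

**Property 1.** *If $g$ is symmetric and $G$ is convex on $\Omega_0$, then*

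$$D(v,w):=G(w)-G(v)-2J(v)(w-v)\ge0\qquad\forall v,w\in\Omega_0. \tag{2.1}$$

## 3. REDUCTION TO A MONOTONE PROBLEM

Let $g$ be convex in $w$, and put $K=\Omega_0\times R^m_+$. Denote by $Z^*$ the set of pairs $(v^*,p^*)\in K$ that satisfy the saddle inequalities

$$\langle p,G(v^*)\rangle\le\langle p^*,G(v^*)\rangle\le\langle F(v^*),w-v^*\rangle+\langle p^*,g(v^*,w)\rangle\qquad\forall (w,p)\in K. \tag{3.1}$$

For such a pair, $v^*$ solves (1.1). Indeed, the left inequality forces $G(v^*)\le0$, and the choice $p=0$ gives (1.1). As in [2, Section 5], the problem is taken to be regular, in the sense that it has a solution with a multiplier: $Z^*\ne\emptyset$.

For $z=(v,p)$ and $y=(w,q)$, define

$$[z,y]=\langle v,w\rangle+\tfrac12\langle p,q\rangle,\qquad \|z\|^2=[z,z],\qquad T(z)=\bigl(F(v)+J(v)^\top p,\ -G(v)\bigr).$$

The projection onto $K$ in this norm is $P(v,p)=(\pi_{\Omega_0}(v),\pi_+(p))$, where $\pi_{\Omega_0}$ and $\pi_+$ are the Euclidean projections onto $\Omega_0$ and $R^m_+$. Among the points of $K$, the point $P(x)$ is characterized by

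$$[x-P(x),\,P(x)-y]\ge0\qquad\forall y\in K. \tag{3.2}$$

Inequalities (3.1) say that $p^*$ maximizes a linear function and $v^*$ minimizes a differentiable convex one. They are therefore equivalent to their first-order conditions. Together with (3.2), this gives, for any $\alpha>0$ and $z^*\in K$,

$$z^*\in Z^*\iff[T(z^*),y-z^*]\ge0\ \ \forall y\in K\iff z^*=P(z^*-\alpha T(z^*)). \tag{3.3}$$

Next, collecting the terms that contain $p$ and those that contain $q$, we find

$$[T(z)-T(y),z-y]=\langle F(v)-F(w),v-w\rangle+\tfrac12\langle p,D(v,w)\rangle+\tfrac12\langle q,D(w,v)\rangle .$$

If $F$ is monotone and (2.1) holds, then every term on the right is nonnegative for $z,y\in K$. Taking $y=z^*$ and using (3.3), we arrive at the second property.

**Property 2.** *Let $F$ be monotone on $\Omega_0$, let $g$ be symmetric and convex in $w$, and let $G$ be convex on $\Omega_0$. Then*

$$[T(z),z-z^*]\ge0\qquad\forall z\in K,\quad\forall z^*\in Z^*. \tag{3.4}$$

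## 4. CONVERGENCE OF THE PRIMAL–DUAL GRADIENT PROCESS

The process [2, (6.2)] consists of two controls and two differential equations:

$$\begin{aligned}
\bar p&=\pi_+\bigl(p+\alpha G(v)\bigr),&\qquad \bar v&=\pi_{\Omega_0}\bigl(v-\alpha(F(v)+J(v)^\top\bar p)\bigr),\\
\dot p+p&=\pi_+\bigl(p+\alpha G(\bar v)\bigr),&\qquad \dot v+v&=\pi_{\Omega_0}\bigl(v-\alpha(F(\bar v)+J(\bar v)^\top\bar p)\bigr).
\end{aligned}\tag{4.1}$$

A trajectory is a differentiable solution $z(t)=(v(t),p(t))$, $t\ge t_0$. Its initial point need not lie in $K$. Put $\bar z=(\bar v,\bar p)$. Since the second component of $T(v,p)$ does not depend on $p$, system (4.1) is exactly

$$\bar z=P\bigl(z-\alpha T(v,\bar p)\bigr),\qquad z+\dot z=P\bigl(z-\alpha T(\bar v,\bar p)\bigr). \tag{4.2}$$

The standing Lipschitz conditions of [2, Section 6] are

$$|F(v)-F(w)|\le L_F|v-w|,\quad |G(v)-G(w)|\le L_G|v-w|,\quad |J(v)-J(w)|\le L_J|v-w| \tag{4.3}$$

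for $v\in R^n$ and $w\in\Omega_0$, with the operator norm for matrices. That section also assumes a bound $|\bar p|\le C_0$ on the dual control and applies it to the trajectory in [2, (6.5)]. Set

$$L=\bigl((L_F+C_0L_J)^2+\tfrac12L_G^2\bigr)^{1/2}.$$

The proof in [2] requires $\alpha^2L^2<1/2$. The statement below therefore contains [2, Theorem 1] with its standing assumptions. The additional bound on $p(t)$ imposed there is not needed.

**Theorem 1.** *Let $\Omega_0$ be closed and convex, $F$ monotone on $\Omega_0$, $g$ differentiable, symmetric, and convex in $w$, and $G$ convex on $\Omega_0$. Assume that $Z^*\neq\emptyset$ and that (4.3) holds. Let $z(t)$ be a trajectory of (4.1) with $|\bar p(t)|\le C_0$ for all $t\ge t_0$, where $\alpha>0$ and $\alpha L<1$. Then*

$$\|z(t)-z^*\|^2=|v(t)-v^*|^2+\tfrac12|p(t)-p^*|^2$$

*is nonincreasing for every $z^*=(v^*,p^*)\in Z^*$, and $z(t)$ converges to a point of $Z^*$ as $t\to\infty$. In particular, $v(t)$ converges to a solution of (1.1).*

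**Proof.** Fix $z^*\in Z^*$ and an instant $t$. Write $z^+=z+\dot z$ and

$$a=z-\bar z,\qquad b=\bar z-z^+,\qquad u=\alpha T(\bar v,\bar p),\qquad e=u-\alpha T(v,\bar p).$$

The two values of $T$ in $e$ have the same dual argument. Hence (4.3) and $|\bar p|\le C_0$ give $\|e\|\le\alpha L|v-\bar v|\le\alpha L\|a\|$.

Apply (3.2) to the two projections in (4.2), with $y=z^+$ and $y=z^*$ respectively, and apply (3.4) at $\bar z$:

$$[a-u+e,\ \bar z-z^+]\ge0,\qquad [a+b-u,\ z^+-z^*]\ge0,\qquad [u,\ \bar z-z^*]\ge0 .$$

When these are added, $u$ cancels. Since $z^+=z-(a+b)$, what remains is

$$[a+b,\,z-z^*]\ \ge\ \|a+b\|^2-[a+e,b]\ =\ \|a\|^2+\|b\|^2+[a-e,b].$$

Here $a+b=-\dot z$, and

$$2\,\bigl|[a-e,b]\bigr|\le2(1+\alpha L)\|a\|\,\|b\|\le(1+\alpha L)\bigl(\|a\|^2+\|b\|^2\bigr).$$

Consequently,

$$\frac{d}{dt}\|z-z^*\|^2\le-(1-\alpha L)\bigl(\|a\|^2+\|b\|^2\bigr). \tag{4.4}$$

Thus the distance to every point of $Z^*$ is nonincreasing, and $z(t)$ is bounded. Moreover, $\liminf_{t\to\infty}\|a(t)\|=0$, since otherwise (4.4) would eventually make $\|z-z^*\|^2$ negative. Choose $t_k\to\infty$ such that $a(t_k)\to0$ and $z(t_k)$ has a limit $z'$. Then $\bar z(t_k)$ and $(v(t_k),\bar p(t_k))$ also tend to $z'$; in particular, $z'\in K$. By (4.3), $T$ is continuous at $z'$, so the first relation in (4.2) yields $z'=P(z'-\alpha T(z'))$. By (3.3), $z'\in Z^*$. The distance $\|z(t)-z'\|$ is therefore nonincreasing, and it tends to zero along $t_k$. Hence $z(t)\to z'$. □

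We close with three remarks on the hypotheses. The proof above does not depend on them.

**Remark 1.** The bound on $\bar p$ holds automatically if $C_0$ is chosen from the initial point. Take $z^*\in Z^*$, $r>\|z(t_0)-z^*\|$, and $C_0=|p^*|+2r$, and let $\alpha L<1$. Since $p^*=\pi_+(p^*+\alpha G(v^*))$ and $\alpha L_G<\sqrt2$, we have

$$|\bar p-p^*|\le|p-p^*|+\sqrt2\,|v-v^*|\le2\|z-z^*\|.$$

So $|\bar p|\le C_0$, and with it (4.4), holds whenever $\|z-z^*\|\le r$. The distance would thus be nonincreasing up to the first instant at which it equals $r$, and no such instant can exist. For this choice of $C_0$, Theorem 1 holds with no boundedness assumption on $p$ or $\bar p$.

**Remark 2.** The existence of a multiplier is assumed in [2, Section 5] and used in the original proof, although the statement of [2, Theorem 1] does not repeat it. It cannot be omitted. Let $\Omega_0=R$, $F\equiv1$, and $g(v,w)=(v-w)^2$. Every point solves (1.1), and $G\equiv0$, $J\equiv0$. For $p(t_0)=0$, all the other hypotheses hold with $p\equiv\bar p\equiv0$, but $\dot v=-\alpha$.

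**Remark 3.** The condition $\alpha L<1$ cannot be weakened to $\alpha L\le1$. Let $\Omega_0=R$, $F(v)=v$, $g\equiv0$, and $\alpha=L=1$. Then $\bar v=0$ and $\dot v=0$ for every $v$, whereas the only solution of (1.1) is $v^*=0$.
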